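# When Does the Mean-to-Deviation Ratio Measure Resistance to False-Name Manipulation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each voter in an election casts an i.i.d. number of votes, with a distribution determined by the method used to limit false identities. Waggoner, Xia, and Conitzer (2012) showed that, in a large two-alternative election with $n$ voters, a higher ratio of mean to standard deviation makes a correct outcome more likely. They assume finite third moments and a margin that is $\omega(1)$ and $O(\sqrt n)$.

Assuming only finite variance, we determine exactly the sequences of margins along which a given distribution eventually beats every distribution with a lower ratio. The margin must diverge. One family of two-point distributions needs no other restriction, as long as an error is possible. For every other distribution, the margin must also be $o(n)$ and asymptotically at most an explicit threshold.

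We then consider hyperplane rules with any number of alternatives. If the winning region is convex, as for scoring rules, the criterion holds for diverging margins in a sublinear range, given finite third moments and a constant share of voters for each ballot. If the region is connected but not convex, some close elections reverse the ranking of every pair of distributions with different ratios.

## Introduction

An online election can rarely ensure that each person votes only once. Identities are cheap to create (Douceur 2002), and voting rules that remove the incentive to create them are barely responsive to the voters (Conitzer 2008). Designers therefore settle for obstacles such as CAPTCHAs, and need a way to choose among them.

Waggoner, Xia, and Conitzer (2012) describe such an obstacle by the distribution of the number of votes that one voter casts. They propose ranking distributions by the ratio $\mu/\sigma$ of mean to standard deviation; we call this the *ratio criterion*. Their Theorem 1 justifies it for two alternatives, distributions with finite third moments, and margins that are $\omega(1)$ and $O(\sqrt n)$. They also report an extension to single-peaked preferences, and leave general preferences open. We know of no later extension of the theorem.

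A designer usually chooses a method before learning the margin, and often has more than two alternatives. For which margins can the ratio be trusted? Is there a method for which it can be trusted even in a landslide? Does the answer depend on the voting rule?

**Our contributions.** First, for two alternatives and finite variance, we give a necessary and sufficient condition for a distribution to eventually beat all distributions with a lower ratio (Theorem 1). The condition always includes the range of Waggoner et al. For bounded distributions it includes every diverging margin that is $o(n)$.

Second, we find the best error exponent that a given ratio allows at a linear margin (Theorem 2). The optimal distributions are the same at every such margin. Each has two positive values, and the two kinds of voters cast equally many votes in expectation. These are the only distributions for which the criterion remains valid in landslides.

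Third, we treat hyperplane rules with many alternatives (Theorem 3). Among connected winning regions, convexity is what the criterion requires in close elections. The positive direction assumes finite third moments and a constant share of voters for each ballot, and it covers all positional scoring rules. For plurality with runoff and for maximin on three alternatives, every pair of distributions with different ratios is ranked incorrectly in some close elections.

Our tools have a long history. The competition between Gaussian fluctuations and a few large summands goes back to A. V. Nagaev (1969); see S. V. Nagaev (1979) and Denisov, Dieker, and Shneer (2008). Ledoux (1992) and Eichelsbacher and Löwe (2003) characterize moderate deviation principles by tail conditions. Lemmas 2 and 3 use the blocking and truncation methods of this literature, and we prove them in the form that we need. Two-point extremal distributions appear in Hoeffding (1963), and ours are the equality cases of the classical Kantorovich inequality. Hyperplane rules are due to Mossel, Procaccia, and Rácz (2013), who show that they are the generalized scoring rules of Xia and Conitzer (2008).

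## Preliminaries

An *individual vote distribution* $\pi$ is a distribution on the nonnegative integers with mean $\mu>0$ and variance $0<\sigma^2<\infty$. Let $X\sim\pi$, and write
$$\bar F(y)=\Pr[X>y],\qquad r=\mu/\sigma,\qquad \kappa=(1+r^2)^{-1/2}.$$
Subscripts 1 and 2 refer to distributions $\pi_1$ and $\pi_2$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

Alternatives $A$ and $B$ have $n_A>n_B$ supporters. Let $n=n_A+n_B$, and call $d=n_A-n_B$ the *margin*. Each supporter independently casts a number of votes drawn from $\pi$. Let $D$ be $A$'s vote total minus $B$'s. As in Waggoner et al., a tie is incorrect, so the error probability is $\mathrm{err}=\Pr[D\le0]$.

We call $\pi$ *balanced* if it is supported on two values $0<a<b$ with $a\pi(a)=b\pi(b)$. Put $u=\mu/\mathbb EX^2$. Completing the square gives, for all real $t$ and $x$,
$$\mathbb E(tX-x)^2=\kappa^2x^2+(t-ux)^2\,\mathbb EX^2. \tag{1}$$

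A distribution is balanced if and only if $|uX-1|$ is constant. Indeed, a balanced distribution has $u=2/(a+b)$. Conversely, if $|uX-1|$ is constant, it equals $\kappa\in(0,1)$ by (1), and $\mathbb E[X(uX-1)]=0$ gives the balance condition. A balanced distribution has $\kappa=(b-a)/(b+a)$, so every rational $\kappa\in(0,1)$ occurs.

For a general $\pi$, let $a$ and $b$ be the minimum and supremum of the support. Then
$$\kappa\le\frac{b-a}{b+a},\quad\text{with equality only if $\pi$ is balanced.} \tag{2}$$
For $b=\infty$ we read the right side as 1. For finite $b$, take $x=1$ and $t=2/(a+b)$ in (1).

Finally, define
$$g(y)=\max\{1,\,-\ln(y^2\bar F(y))\},\qquad T(s)=\inf_{y>0}\left(\frac y2+\frac{\sigma^2s\,g(y)}{y}\right),\qquad L(n)=\frac{T(n)}{\mu}.$$
Finite variance implies $g(y)\to\infty$. Hence $\bar F(y)=y^{-2}e^{-g(y)}$ for large $y$, and $L(n)/\sqrt n\to\infty$. If $X$ has a finite exponential moment, then $\inf_y g(y)/y>0$, so $L(n)=\Omega(n)$. Also, $T(s)\ge(s/n)T(n)$ for $s\le n$.

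## Evaluation with Two Alternatives

Fix a sequence of supporter profiles with $n\to\infty$. The ratio criterion is *valid for $\pi_1$* along this sequence if, for every $\pi_2$ with $r_2<r_1$, we have $\mathrm{err}_1<\mathrm{err}_2$ for all large $n$. We leave out profiles at which $\pi_1$ never errs, since nothing can beat it there.

**Theorem 1** *Suppose that $\mathrm{err}_1>0$ along the sequence. The ratio criterion is valid for $\pi_1$ if and only if $d\to\infty$ and at least one of the following holds:*

*(i) $\pi_1$ is balanced;*

*(ii) $d=o(n)$ and $\limsup d/L_1(n)\le1$.*

*If it is not valid, then some two-point distribution $\pi_2$ with $r_2<r_1$ has $\mathrm{err}_2<\mathrm{err}_1$ for infinitely many profiles in the sequence.*

In words, once the margin diverges, only the tail of the favored distribution limits the criterion at sublinear margins. At linear margins, only balanced distributions pass. We study three ranges of margins and then combine them.

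### Small Margins

Let $h$ be the greatest common divisor of the differences between support points of $\pi$. Let $\ell\in\{1,\dots,h\}$ be congruent to $da$ modulo $h$, where $a$ is any support point.

**Lemma 1** *If $1\le d=o(\sqrt n)$, then*
$$\Pr[D>0]=\frac12+\frac{\varphi(0)}{\sqrt n}\left(\frac{\mu d+h/2-\ell}{\sigma}+o(d)\right).$$

**Proof:** Write $D=S+R$, where $S$ is a sum of $n_B$ independent differences of two copies of $X$, and $R\ge0$ is an independent sum of $d$ copies. Since $S$ is symmetric, $\Pr[D>0]=\Pr[S<R]$.

Each difference has variance $2\sigma^2$ and maximal span $h$. Put $p_0=h\varphi(0)/(\sigma\sqrt n)$. Gnedenko's local limit theorem (Petrov 1975, Chapter VII) gives, uniformly in integers $j$,
$$\Pr[S=jh]=p_0\left(e^{-(jh)^2/(4\sigma^2n_B)}+o(1)\right)=p_0\left(1+o(1)+O(|j|/\sqrt n)\right).$$

Write $R=\ell+qh$, with $q\ge-1$ an integer. Given $R$, the probability that $S<R$ is $\frac12+\frac12\Pr[S=0]+\sum_{j=1}^q\Pr[S=jh]$ if $q\ge0$. It is $\frac12-\frac12\Pr[S=0]$ if $q=-1$. In both cases it equals
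$$\tfrac12+p_0\left(q+\tfrac12\right)+p_0(R+1)\left(o(1)+O(R/\sqrt n)\right).$$
Now take expectations, using $(q+\frac12)h=R+h/2-\ell$, $\mathbb ER=\mu d$, and $\mathbb ER^2=O(d^2)$. ∎

### Intermediate Margins

We allow weights here, since they will be needed for many alternatives. Let $X_1,\dots,X_n$ be independent copies of $X$. Let $w_i\in[-1,1]$ be weights, possibly depending on $n$, with $s=\sum_iw_i^2=\Omega(n)$. For a level $x$, put
$$U=\sum_iw_i(X_i-\mu),\qquad v=\sigma^2s,\qquad t=x/v,\qquad z=x/\sqrt v.$$
Note that $tx=z^2$ and $nt^2=O(z^2)$.

**Lemma 2** *Suppose that $x/\sqrt n\to\infty$ and $x=o(n)$.*

*(a) $\Pr[U\ge x]\ge\exp(-(1+o(1))z^2/2)$.*

*(b) If also $\limsup x/T(s)\le1$, then $\Pr[U\ge x]\le\exp(-(1-o(1))z^2/2)$.*

**Proof:** We have $t\to0$ and $z\to\infty$.

(a) Fix $K>0$ and let $m=\lfloor z^2/K^2\rfloor$, so that $s/m\to\infty$. Divide the indices into $m$ blocks, each with $\sum w_i^2$ within 1 of $s/m$. By the Lindeberg central limit theorem, each block contributes at least $x/m$ to $U$ with probability $\Phi(-K)+o(1)$, uniformly over blocks. Thus $\Pr[U\ge x]\ge(\Phi(-K)+o(1))^m$. The claim follows because $K^{-2}\ln\Phi(-K)\to-\frac12$ as $K\to\infty$.

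(b) Lowering $x$ by a factor arbitrarily close to 1, we may assume that $(1+\epsilon)x\le T(s)$ for a fixed $\epsilon\in(0,1)$. Then, for all $y>0$,
$$g(y)\ge(1+\epsilon)ty-y^2/(2v).$$
Let $f(y)=ty-y^2/(2v)$ on $[0,x]$, and let $f(y)=z^2/2$ for $y\ge x$. This function is nondecreasing, concave, subadditive, and $t$-Lipschitz. We have $g(y)\ge ty$ for $y\le\epsilon x$, and $g(y)\ge f(y)$ for $y\le x$.

Fix $K\ge1$. For large $n$, integration by parts and $\bar F(y)=y^{-2}e^{-g(y)}$ give
$$\mathbb E[e^{tX};\,K/t<X\le\epsilon x]\le\frac{t^2}{K^2}+\int_{K/t}^\infty\frac{t}{y^2}\,dy\le\frac{2t^2}{K}, \tag{3}$$
$$\mathbb E[e^{f(X)};\,X>\epsilon x]\le\frac1{(\epsilon x)^2}+\frac{t}{\epsilon x}=o(t^2). \tag{4}$$

For $0\le\lambda\le t$, apply $e^\xi\le1+\xi+\xi^2e^{|\xi|}/2$ to $\xi=\lambda w_i(X-\mu)$. Uniformly in $\lambda$ and $i$, we get
$$\mathbb E[e^\xi;\,X\le K/t]\le1+\lambda^2w_i^2\sigma^2/2+o(t^2). \tag{5}$$
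Here the linear term is at most $t\,\mathbb E[X;X>K/t]=o(t^2)$, and the quadratic term is handled by dominated convergence.

Define
$$U'=\sum_iw_i\left(X_i\mathbf 1\{X_i\le\epsilon x\}-\mu\right),\qquad Y=\sum_iX_i\mathbf 1\{X_i>\epsilon x\},$$
so that $U\le U'+Y$. By subadditivity of $f$, independence, and (3)–(5),
$$\mathbb Ee^{\lambda U'+f(Y)}\le\prod_i\left(1+\frac{\lambda^2w_i^2\sigma^2}{2}+\left(\frac2K+o(1)\right)t^2\right).$$
Since $K$ is arbitrary, the left side is at most $\exp(\lambda^2v/2+o(z^2))$, uniformly in $\lambda\in[0,t]$.

Taking $\lambda=0$ shows that $\Pr[Y\ge x]\le\exp(-z^2/2+o(z^2))$. Next, fix an integer $m$ and let $y\in\{x/m,2x/m,\dots,x\}$. If $U\ge x$ and $y-x/m\le Y\le y$, then $U'\ge x-y$ and $f(Y)\ge f(y)-z^2/m$. By Markov's inequality with $\lambda=(x-y)/v$, this event has probability at most
$$\exp\left(-\frac{(x-y)^2}{2v}-f(y)+\frac{z^2}{m}+o(z^2)\right)=\exp\left(-\frac{z^2}2+\frac{z^2}m+o(z^2)\right).$$
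Sum these $m+1$ bounds, and note that $m$ is arbitrary. ∎

For two alternatives, give weight $1$ to $B$'s supporters and $-1$ to $A$'s, and take $x=\mu d$. Then $s=n$, $z=rd/\sqrt n$, and $\mathrm{err}=\Pr[U\ge x]$. Beyond $L(n)$, a small group of prolific voters makes an error more likely than the Gaussian estimate predicts.

**Lemma 3** *Suppose that $d=o(n)$ and $L(n)\le(1-2\epsilon)d$ for a fixed $\epsilon\in(0,\frac12)$. Then $\mathrm{err}\ge\exp(-(1-\epsilon^2+o(1))z^2/2)$.*

**Proof:** Again $t\to0$ and $z\to\infty$. Choose $y$ with $y/2+vg(y)/y\le(1-\epsilon)x$. Then $y\le2x$ and
$$g(y)\le(1-\epsilon)ty-y^2/(2v). \tag{6}$$
Since $ty\ge g(y)\ge1$, we have $y\to\infty$. Hence $g(y)\to\infty$ and $ty\to\infty$. Put $k=\lceil\epsilon x/y\rceil$ and $Y=ky$. Then $\epsilon x\le Y\le\epsilon x+y\le3x$, so $k\le3z^2/(ty)$ and $k=o(x)$.

For a set $S$ of $k$ supporters of $B$, let $G_S$ be the event that both of the following hold:

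- every member of $S$ casts more than $y$ votes;
- the remaining voters put $A$ ahead by at most $Y$.

This event implies an error, and its two conditions are independent. The second says that the centered sum over the remaining voters is at least $x+\mu k-Y$. Apply Lemma 2(a) at level $|x-Y|+\theta x$, with $\theta>0$ arbitrarily small. It shows that the second condition has probability at least $\exp(-(x-Y)^2/(2v)-o(z^2))$. Moreover,
$$\binom{n_B}{k}\bar F(y)^k\ge\left(\frac{n_B}{ky^2}\right)^ke^{-kg(y)}\ge e^{-kg(y)-o(z^2)},$$
because $n_B/(ky^2)=\Omega(1/(ty))$ and $k\ln(ty)=o(z^2)$. By (6) and $Y-y\le\epsilon x\le Y$,
$$kg(y)+\frac{(x-Y)^2}{2v}\le\frac{z^2}2-\epsilon tY+\frac{Y(Y-y)}{2v}\le(1-\epsilon^2)\frac{z^2}2.$$
Therefore $\sum_S\Pr[G_S]\ge\exp(-(1-\epsilon^2+o(1))z^2/2)$.

It remains to correct for overcounting. If $N$ supporters of $B$ cast more than $y$ votes, then at most $2^N$ of the events $G_S$ occur. For fixed $p>1$, Hölder's inequality gives
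$$\sum_S\Pr[G_S]\le(\mathbb E\,2^{pN})^{1/p}\,\mathrm{err}^{1-1/p}.$$
Finally, $\ln\mathbb E\,2^{pN}\le2^pn\bar F(y)\le2^pn/y^2=o(z^2)$, since $ty\to\infty$. As $p$ is arbitrary, the lemma follows. ∎

### Linear Margins

For $\theta\in[0,1]$ and $0\le\delta\le\kappa$, define
$$\psi(\theta)=\sup_{x\ge0}(\theta x-\ln\cosh x)=\tfrac{1+\theta}2\ln(1+\theta)+\tfrac{1-\theta}2\ln(1-\theta),$$
$$J(\delta,\kappa)=\psi(\delta/\kappa)-\psi(\delta).$$
The function $J$ is continuous. For $\delta>0$ it is strictly decreasing in $\kappa$, and so strictly increasing in $r$.

**Theorem 2** *(a) If $\pi$ is balanced, then $\mathrm{err}=0$ when $d/n>\kappa$, and $\mathrm{err}\le e^{-nJ(d/n,\kappa)}$ otherwise.*

*(b) For every $\pi$, if $d/n\to\delta\in(0,\kappa)$, then $\limsup\left(-\frac1n\ln\mathrm{err}\right)\le J(\delta,\kappa)$.*

*(c) If $\pi$ is not balanced and $d/n\to\delta\in(0,\kappa]$, then $\limsup\left(-\frac1n\ln\mathrm{err}\right)<J(\delta,\kappa)$.*

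So the ratio places a ceiling on the error exponent, and exactly the balanced distributions reach it.

**Proof:** Let $M(t)=\mathbb Ee^{tX}$. For $\delta\in(0,1)$, put $\alpha=(1+\delta)/2$, $\beta=(1-\delta)/2$, and
$$G_\delta(t)=\alpha\ln M(-t)+\beta\ln M(t),\qquad I(\delta)=-\inf_{t\ge0}G_\delta(t).$$
The key identity is that, whenever $t\ge0$ and $M(t)<\infty$,
$$e^{G_\delta(t)}=\min_{x\in\mathbb R}\;e^{\psi(\delta)-\delta x}\,\mathbb E\cosh(tX-x). \tag{7}$$
To verify it, note that $e^{\psi(\delta)}=2\alpha^\alpha\beta^\beta$. The expression being minimized is therefore
$$\alpha^\alpha\beta^\beta\left(e^{-2\alpha x}M(t)+e^{2\beta x}M(-t)\right).$$
Its minimum is at $e^{2x}=\alpha M(t)/(\beta M(-t))$, where its value is $M(-t)^\alpha M(t)^\beta$. The minimizing $x$ is positive.

(a) If $d/n>\kappa=(b-a)/(b+a)$, then $an_A>bn_B$, and no error is possible. Otherwise let $\delta=d/n$. For any $x\ge0$, take $t=ux$, so that $|tX-x|=\kappa x$ almost surely. Markov's inequality and (7) give
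$$\mathrm{err}\le\mathbb Ee^{-tD}=e^{nG_\delta(t)}\le\exp\left(n\left[\psi(\delta)-\delta x+\ln\cosh\kappa x\right]\right).$$
Optimizing over $x$ proves (a).

(b, c) In both cases, (2) gives support points $a'<b'$ with $\delta<(b'-a')/(b'+a')$, that is, $\beta b'>\alpha a'$. Now
$$G_\delta(t)\ge t(\beta b'-\alpha a')+\alpha\ln\pi(a')+\beta\ln\pi(b').$$
So the lower semicontinuous function $G_\delta$ attains its infimum at some $t\ge0$ with $M(t)<\infty$. The same bound shows that $I$ is finite near $\delta$. Being a supremum of affine functions, $I$ is convex, and hence continuous at $\delta$.

For this $t$, let $x>0$ be the minimizer in (7). The function $y\mapsto\cosh\sqrt y$ is strictly convex and increasing on $[0,\infty)$. By Jensen's inequality and (1),
$$\mathbb E\cosh(tX-x)\ge\cosh\sqrt{\mathbb E(tX-x)^2}\ge\cosh\kappa x.$$
Equality throughout requires $|tX-x|$ to be constant and $t=ux$, so it requires $\pi$ to be balanced. Consequently
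$$I(\delta)\le\delta x-\ln\cosh\kappa x-\psi(\delta)\le J(\delta,\kappa),$$
and the first inequality is strict if $\pi$ is not balanced.

It remains to bound the error exponent by $I(\delta)$. The Cramér–Chernoff theorem states that, for i.i.d. integrable $Z_i$,
$$\tfrac1N\ln\Pr[Z_1+\dots+Z_N\ge0]\to\inf_{t\ge0}\ln\mathbb Ee^{tZ_1}.$$
It needs no exponential moment (Dembo and Zeitouni 1998, Section 2.2).

Take a rational $\delta'\in(\delta,1)$, write $(1+\delta')/2=p/q$, and let $N=\lfloor n/q\rfloor$. For large $n$, we have $pN\ge n_A$ and $(q-p)N\le n_B$. Votes are nonnegative, so $\mathrm{err}$ is at least the error probability at the profile $(pN,(q-p)N)$. Split that profile into $N$ identical groups, and let $Z_i$ be $B$'s lead in group $i$. The theorem gives $\limsup(-\frac1n\ln\mathrm{err})\le I(\delta')$. Let $\delta'\downarrow\delta$. ∎

### The Exact Range

**Proof of Theorem 1:** Suppose that the condition holds and $r_2<r_1$. It suffices to prove that eventually $\mathrm{err}_1<\mathrm{err}_2$ along each subsequence on which $d/\sqrt n\to c\in[0,\infty]$ and $d/n\to\delta$. There are four cases.

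- If $c=0$, then Lemma 1 and $d\to\infty$ give $\Pr[D>0]=\frac12+(r+o(1))\varphi(0)d/\sqrt n$ for both distributions.
- If $0<c<\infty$, the central limit theorem gives $\Pr[D>0]\to\Phi(rc)$.
- If $c=\infty$ and $\delta=0$, then (ii) holds on the subsequence, because $L_1(n)=\Omega(n)$ when $\pi_1$ is balanced. Apply Lemma 2(b) to $\pi_1$ and Lemma 2(a) to $\pi_2$.
- If $\delta>0$, then $\pi_1$ is balanced. Since $\mathrm{err}_1>0$, we have $\delta\le\kappa_1<\kappa_2$. Apply Theorem 2(a) to $\pi_1$ and Theorem 2(b) to $\pi_2$, using $J(\delta,\kappa_1)>J(\delta,\kappa_2)$.

Conversely, suppose that the condition fails. Then one of the following holds on a subsequence.

- *The margin $d$ is constant.* For $h>d$, let $\pi_2(1)=1-1/h$ and $\pi_2(h+1)=1/h$. Then $r_2=2/\sqrt{h-1}$, while the coefficient $(\mu d+h/2-\ell)/\sigma$ in Lemma 1 is $(d+h/2)/\sqrt{h-1}$. For a large fixed $h$, we have $r_2<r_1$, and this coefficient exceeds that of $\pi_1$.
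- *We have $d=o(n)$ and $L_1(n)\le(1-2\epsilon)d$ for some $\epsilon>0$.* Choose a balanced $\pi_2$ with $(1-\epsilon^2)r_1^2<r_2^2<r_1^2$. Apply Lemma 3 to $\pi_1$ and Lemma 2(b) to $\pi_2$.
- *We have $d/n\to\delta>0$, and $\pi_1$ is not balanced.* If $\delta>\kappa_1$, choose a balanced $\pi_2$ with $\kappa_1<\kappa_2<\delta$; eventually $\mathrm{err}_2=0$. If $\delta\le\kappa_1$, then Theorem 2(c) and the continuity of $J$ give a balanced $\pi_2$ with $\kappa_2>\kappa_1$ and $J(\delta,\kappa_2)>\limsup(-\frac1n\ln\mathrm{err}_1)$. Apply Theorem 2(a) to $\pi_2$.

In each case, $r_2<r_1$ and eventually $\mathrm{err}_2<\mathrm{err}_1$ on the subsequence. ∎

**Discussion.** Evaluating the infimum that defines $L$ gives the following ranges for diverging margins. The last two rows match the classical thresholds at which large summands overtake Gaussian fluctuations.

| Distribution $\pi_1$ | Upper limit on the margin |
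|---|---|
| Balanced | None |
| Not balanced, with a finite exponential moment | $o(n)$ |
| $\ln\bar F(y)\sim-y^\theta$, $0<\theta<1$ | $(1+o(1))\,\frac{2-\theta}{(2-2\theta)\mu}\left((2-2\theta)\sigma^2n\right)^{1/(2-\theta)}$ |
| $\bar F(y)=y^{-p+o(1)}$, $p>2$ | $(1+o(1))\,\frac\sigma\mu\sqrt{(p-2)\,n\ln n}$ |

These limits concern comparison with all lower-ratio distributions. Against a particular rival, $\pi_1$ may keep its advantage for longer.

**Example 1** Under $\pi_1$, a supporter votes once with probability $0.9$ and otherwise abstains. Under $\pi_2$, a supporter votes once with probability $2/3$ and otherwise twice. Then $r_1=3>\sqrt8=r_2$. The coefficients in Lemma 1 are $3d-5/3$ and $\sqrt8\,d-3/\sqrt8$.

In large elections, $\pi_2$ is therefore better for $d\le3$, and $\pi_1$ is better for each fixed $d\ge4$. By Theorem 1, $\pi_1$ is also better for diverging $d=o(n)$. When $n_A>2n_B$, however, $\pi_2$ is better again, since it never errs. ∎

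## Evaluation with Many Alternatives

Now suppose that there are $m$ possible ballots, such as the rankings of a fixed set of alternatives. The supporter profile is $\mathbf n=(n_1,\dots,n_m)$, with total $n$. Each voter submits an i.i.d. number of copies of their own ballot, and $V$ is the vector of resulting counts.

A *hyperplane rule* uses finitely many hyperplanes through the origin to cut $(0,\infty)^m$ into open cells, each with a fixed winner. The *winning region* $W$ of an alternative is the interior of the closure of the union of its cells. Given $\mathbf n\in W$, we put $\mathrm{err}=\Pr[V\notin W]$, so boundary outcomes again count as errors. The margin $d$ is the $\ell_1$ distance from $\mathbf n$ to the complement of $W$.

Near a boundary point $p\in(0,\infty)^m$, the region $W$ coincides with $p+\Gamma$ for an open cone $\Gamma$. We call $p$ *reentrant* if $\Gamma$ strictly contains an open half-space through the origin.

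**Theorem 3** *Let $W$ be a winning region of a hyperplane rule, and let $r_1>r_2$.*

*(a) Suppose that $W$ is convex and that both distributions have finite third moments. Fix $\eta>0$, and consider a sequence of profiles in $W$ with $\min_in_i\ge\eta n$, $d\to\infty$, $d=o(n)$, and $d\le\eta L_1(n)$. Then $\mathrm{err}_1<\mathrm{err}_2$ for all large $n$.*

*(b) Suppose that $W$ has a reentrant point; this holds whenever $W$ is connected and not convex. Then there is a sequence of profiles in $W$ with $n\to\infty$, $\min_in_i=\Omega(n)$, and $d=\Theta(\sqrt n)$ along which $\lim\mathrm{err}_1>\lim\mathrm{err}_2$.*

The profiles in (b) meet all the conditions that (a) places on profiles, for some $\eta$ and all large $n$. Thus, for connected regions and distributions with finite third moments, the criterion holds in this range exactly when the region is convex.

**Proof of (a):** Write $W=\{y:\langle w_j,y\rangle>0\text{ for all }j\}$, with finitely many vectors $w_j$ satisfying $\|w_j\|_\infty=1$. Put
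$$d_j=\langle w_j,\mathbf n\rangle,\qquad s_j=\sum_in_iw_{ji}^2,\qquad\zeta=\min_j\frac{d_j}{\sqrt{s_j}}.$$
Then $d=\min_jd_j$ and $\eta n\le s_j\le n$, so $d/\sqrt n\le\zeta\le d/\sqrt{\eta n}$. By passing to subsequences, we may assume that $\zeta\to\infty$ or that $\zeta$ is bounded.

Suppose first that $\zeta\to\infty$. An error occurs exactly when $U_j=\mu d_j-\langle w_j,V\rangle$ is at least $\mu d_j$ for some $j$. Each $U_j$ has the form in Lemma 2. For $\pi_1$, use the level $x_j=\mu_1\zeta\sqrt{s_j}\le\mu_1d_j$. It satisfies
$$x_j\le T_1(n)\sqrt{\eta s_j/n}\le T_1(n)\,s_j/n\le T_1(s_j).$$
Lemma 2(b) and a union bound give $\mathrm{err}_1\le\exp(-(1-o(1))r_1^2\zeta^2/2)$. Lemma 2(a), applied to an index attaining $\zeta$, gives $\mathrm{err}_2\ge\exp(-(1+o(1))r_2^2\zeta^2/2)$. This settles the first case.

Now suppose that $\zeta$ is bounded. Define the convex set
$$\mathcal K=\{\xi\in\mathbb R^m:\mathbf n+(\sqrt{n_i}\,\xi_i)_i\in W\}.$$
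The outcome is correct exactly when the vector with coordinates $(V_i-\mu n_i)/(\sigma\sqrt{n_i})$ lies in $r\mathcal K$. These coordinates are independent. By the Berry–Esséen theorem (Petrov 1975, Chapter V), each has a distribution function uniformly within $O(1/\sqrt n)$ of $\Phi$. A line meets $r\mathcal K$ in an interval, so we can replace the coordinates by Gaussians one at a time. With $\gamma$ the standard Gaussian measure, this yields
$$1-\mathrm{err}=\gamma(r\mathcal K)+O(1/\sqrt n). \tag{8}$$

The set $\mathcal K$ lies in a half-space whose boundary is at distance $\zeta$ from the origin, so $\gamma(r_2\mathcal K)$ is bounded away from 1. Since $W$ is a convex cone, $\mathcal K$ contains the cone $\{\xi:(\sqrt{n_i/n}\,\xi_i)_i\in W\}$. The Gaussian measure of this cone is a positive continuous function of $(n_i/n)_i\in[\eta,1]^m$. So $\gamma(r_2\mathcal K)$ is also bounded away from 0.

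The set $\mathcal K$ contains the open ball of radius $\zeta$ about the origin. Hence $r_1\mathcal K=r_2\mathcal K+(r_1-r_2)\mathcal K$ contains the $(r_1-r_2)\zeta$-neighborhood of $r_2\mathcal K$. The Gaussian isoperimetric inequality (Borell 1975) states that the $\epsilon$-neighborhood of a Borel set of measure $\Phi(y)$ has measure at least $\Phi(y+\epsilon)$. It follows that
$$\gamma(r_1\mathcal K)-\gamma(r_2\mathcal K)=\Omega(\zeta)=\Omega(d/\sqrt n).$$
Since $d\to\infty$, this exceeds the error terms in (8). ∎

For (b) we need a geometric fact. Its proof adapts the segment-sliding argument behind the classical Tietze–Nakajima theorem on locally convex sets.

**Lemma 4** *A connected, nonconvex winning region has a reentrant point.*

**Proof:** Let $F$ be the complement of $W$. Any two points of $W$ are joined by a polygonal path in $W$, but not every such path can be shortened to a segment. So there are points $\mathbf a,\mathbf b,\mathbf c$ such that $[\mathbf a,\mathbf b]\cup[\mathbf b,\mathbf c]\subset W$ and $[\mathbf a,\mathbf c]$ meets $F$. Choose $\epsilon>0$ smaller than the Euclidean distance from the first two segments to $F$, and smaller than the distance from the triangle to the boundary of the orthant.

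By continuity, some $\mathbf c'\in[\mathbf b,\mathbf c]$ puts $[\mathbf a,\mathbf c']$ at distance exactly $\epsilon$ from $F$. Among pairs $p\in F$ and $q\in[\mathbf a,\mathbf c']$ at distance $\epsilon$, choose one with $q$ closest to $\mathbf a$. The point $q$ is not an endpoint, so $q-p$ is orthogonal to the segment.

The open ball of radius $\epsilon$ about $q$ lies in $W$. Hence the cone $\Gamma$ at $p$ contains $H=\{\xi:\langle\xi,q-p\rangle>0\}$. If $\Gamma=H$, we could translate both $p$ and $q$ slightly in the direction $\mathbf a-\mathbf c'$ while keeping $p$ in $F$. This contradicts the choice of $q$. ∎

**Proof of Theorem 3(b):** Let $p$ be reentrant, with cone $\Gamma$, and scale it so that $\sum_ip_i=1$. Let $Z$ have independent coordinates $Z_i\sim N(0,p_i)$, and define the continuous function $Q(x)=\Pr[x+Z\in\Gamma]$. Since $\Gamma$ is open and strictly contains an open half-space, $Q(0)>\frac12$.

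The hyperplanes through $p$ determine chambers, and $\Gamma$ contains some but not all of them. So two adjacent chambers lie one inside $\Gamma$ and one outside. Take $\mathbf e$ in the relative interior of their common wall. Near $\mathbf e$, the cone $\Gamma$ coincides with a half-space, and therefore $Q(\lambda\mathbf e)\to\frac12$ as $\lambda\to\infty$.

The sequence $Q((r_1/r_2)^j\mathbf e)$, $j\in\mathbb Z$, tends to $Q(0)>\frac12$ as $j\to-\infty$ and to $\frac12$ as $j\to\infty$. It must strictly decrease at some step. Thus $Q(r_1x)<Q(r_2x)$ for some positive multiple $x$ of $\mathbf e$. By continuity, we may move $x$ into $\Gamma$ and keep this inequality.

Set $n_i=\lfloor Np_i+\sqrt N\,x_i\rfloor$ and let $N\to\infty$. These profiles eventually lie in $W$, with $n\sim N$ and margin $\Theta(\sqrt N)$. By the central limit theorem, $(V/\mu-Np)/\sqrt N$ converges in distribution to $x+Z/r$. The boundary of $\Gamma$ has measure zero, so
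$$1-\mathrm{err}\to\Pr[x+Z/r\in\Gamma]=Q(rx).$$
This limit is larger for $\pi_2$ than for $\pi_1$. ∎

**Example 2** List the ballots on three alternatives as $ABC$, $ACB$, $BAC$, $BCA$, $CAB$, $CBA$.

For plurality with runoff, take $p=(4,4,2,4,5,1)$. Here $A$ leads the first round, and $B$ and $C$ tie for last. In pairwise contests, $A$ beats $B$ and ties with $C$. Near $p$, alternative $A$ wins if $C$ has fewer first places than $B$, or if $A$ beats $C$ pairwise.

For maximin, take $p=(2,1,1,1,2,1)$. Here $A$ beats $B$, and the other two contests are tied. Near $p$, alternative $A$ wins if it beats $C$, or if $C$'s lead over $A$ is smaller than $B$'s lead over $C$.

In each case, $\Gamma$ is the union of two half-spaces with independent normals. So $p$ is reentrant, and Theorem 3(b) applies. ∎

**Discussion.** Winning regions are convex for positional scoring rules, for approval voting, and for the median rule on single-peaked preferences. Convexity is the geometric form of the consistency axiom that Young (1975) used to characterize scoring rules: two electorates with the same winner keep that winner when merged.

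A higher ratio shrinks the Gaussian noise toward the true profile. In a convex region, shrinking cannot turn a correct outcome into an error. Near a reentrant point, it can.

## Future Work

Theorem 1 is exact, but the range of margins in Theorem 3(a) is only sufficient. We have not determined the exact range for many alternatives, or treated profiles in which some ballots are rare. It would also be interesting to know whether Theorem 2 has an analogue for the Borda rule, where a voter can change a score difference by several different amounts. Finally, our comparisons are asymptotic, and explicit bounds on the required number of voters would help in applying them.
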